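# The Sharp Leading-Order Rate of Gradient Restarting with Unit Momentum on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines, to leading order, the worst-case rate of the restarted proximal method with unit momentum proposed in [1]. The objective is $f=g+h$ on a Euclidean space, where $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $h$ is closed, proper and convex. The step size satisfies $0<s\le 1/L$, and $q=\mu s<1$.

The rate proved in [1] is roughly $1-q$ per step, and improving it is left open there. I prove that

$$f(x_N)-f^*\le \exp\!\big(-c_*qN+C\sqrt q\,(1+qN)\big)\,(f(x_0)-f^*),\qquad c_*\approx5.785, \tag{1}$$

where $C$ is an absolute constant. The constant $c_*$ is optimal as $q\to0$ when the dimension is unrestricted. In particular, the method is not accelerated in the worst case. I also reduce the bound on the number of steps between restarts from order $q^{-2}$ to $(\ell_*+o(1))/q$. Here $\ell_*=\frac58-\frac12\ln2\approx0.278$ is optimal in the same sense.

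The Backgrounds section reviews related work and states the algorithm. The continuous case section derives the two constants, and builds the energy functions and the trajectory needed later. The discrete case section proves the upper bounds and then constructs matching examples.

## 2 Backgrounds

### 2.1 Restarting Nesterov's algorithm

O'Donoghue and Candès [3] introduced gradient restarting, which discards the momentum when it points uphill. Su, Boyd and Candès [2] proved linear convergence of the related speed restart in continuous time.

For the usual increasing momentum, Bao, Chen, Li and Shen [4] proved global linear convergence of the gradient-restarted proximal method on strongly convex problems. Bao, Chen, Li and Sun [5] showed that, with this momentum, the restart may never occur. These results do not cover momentum equal to one.

### 2.2 Dynamics without friction

Unit momentum corresponds to the equation $\ddot X=-\nabla f(X)$. Velocity resets for it were studied in [6] and [7]. Greedy FISTA [9] also combines unit momentum with restarting.

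Wang et al. [8, Lemma 2] bound $\frac{d}{dt}\langle X-x^*,\dot X\rangle$ by convexity in order to analyze averaged trajectories. Inequality (17) below is a discrete form of this virial argument. I also use the forward–backward envelope of [12], and the technique of constructing examples by convex interpolation [11].

### 2.3 The algorithm and its known rate

Let $Ty=\operatorname{prox}_{sh}(y-s\nabla g(y))$ and $G(y)=y-Ty$.

> **Algorithm 1** (Algorithm 2 of [1]). Take $x_{-1}=x_0=y_0\in\operatorname{dom}h$. For $i=0,1,\dots$:
>
> - If $\langle G(y_i),x_i-x_{i-1}\rangle>0$, take a *restart step*: $x_{i+1}=Tx_i$ and $y_{i+1}=x_{i+1}$.
> - Otherwise take an *accepted step*: $x_{i+1}=Ty_i$ and $y_{i+1}=2x_{i+1}-x_i$.

Theorem 4 and Corollary 3 of [1] bound the objective gap by a product of factors $1-q-iq^2$, where $i$ counts the steps since the last restart. Corollary 2 of [1] bounds $i$ by $(1-q)/q^2$.

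For comparison, the exact factor of the proximal gradient method is $(1-q)^2$, as shown by Taylor, Hendrickx and Glineur [10]. I know of no earlier bound for Algorithm 1 on this class that beats that factor.

## 3 Continuous Case Analysis

### 3.1 The averaged system and the optimal constant

Put $w(u)=\min(u,2-u)$ and consider the system

$$K'=\frac{K}{w(u)},\qquad F'=-K-\frac{2K}{w(u)},\qquad u=\frac FK. \tag{2}$$

As motivation only, $F$ is the objective gap and $K$ is the kinetic energy of iterates that circle the minimizer, gaining just enough speed to avoid a restart. One unit of time stands for $1/q$ steps.

Along (2) we have $u'=-(2+u+w)/w$. Let $0<b<1<a<2$ and start from $(F,K)=(a,1)$. Then $u$ reaches $b$ at time

$$\ell(a,b)=\int_b^a\frac{w\,du}{2+u+w}=\frac{1-(2-a)^2}{8}+\frac{1-b}2-\frac12\ln\frac2{1+b}. \tag{3}$$

At that time $\ln\frac{1+a}{F}$ equals

$$J(a,b)=\ln\frac{1+a}b-\int_b^a\frac{du}{2+u+w}=\ln\frac{1+a}b-\frac{a-1}4-\frac12\ln\frac2{1+b}. \tag{4}$$

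Note that $\ell(a,b)\to\ell_*$ as $(a,b)\to(2,0)$.

For each $c>3$ there are unique $a\in(1,2)$ and $b\in(0,1)$ with

$$c(2-a)(1+a)=3-a,\qquad cb^2=2+b. \tag{5}$$

These equations say that $(a,b)$ is a critical point of $J-c\ell$. The critical value therefore has derivative $-\ell<0$ with respect to $c$. It is about $0.150$ at $c=5$ and about $-0.043$ at $c=6$.

**We define $c_*$ as the unique zero of this critical value.** Numerically, $c_*\approx5.7854$, with $a\approx1.9375$, $b\approx0.6807$ and $J\approx1.1408$.

### 3.2 Energy functions

For $\theta\ge0$ put $D_\theta=2\theta K-\theta^2\min(F,2K-F)$. Let $W(F,K)$ have Lipschitz gradient on a compact rectangle. We call $W$ an *energy function of rate $c$* if there is a Lipschitz function $\theta(F,K)\ge0$ such that, on the rectangle,

$$W_F\ge0,\qquad W_F-W_K\ge0,\qquad W_F(K+D_\theta)+(W_F-W_K)D_\theta\ge c. \tag{6}$$

**Lemma 1.** Let $\delta\in(0,1)$.

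1. On $[\delta,1]\times[0,1]$ there is an energy function of rate $c_*$ with $W\ge\ln F$ and $W(F,0)=\ln F$.
2. On $[0,1]\times[\frac15,1]$ there is an energy function of rate $1$ with $0\le W\le\ell_*+3\delta$.

*Proof.* For the first part take $c=c_*$, with $a,b$ from (5). Set $W=\ln K+\psi(F/K)$, where

$$\psi(u)=\ln u\ \ (u\le b),\qquad \psi'(u)=\frac{1+cw}{2+u+w}\ \ (b\le u\le a),\qquad \psi(u)=\ln(1+u)\ \ (u\ge a).$$

The identity $J=c\ell$ lets the three pieces join continuously, and (5) makes $\psi'$ continuous. Near $K=0$ we have $W=\ln(F+K)$. Thus $W$ has Lipschitz gradient.

On $[b,a]$, the sign of $\psi'-1/u$ is that of $cuw-2-w$. This expression is nonnegative on $[b,1]$, positive at $1$, and concave on $[1,a]$. So $\psi-\ln u$ first increases and then possibly decreases. It is nonnegative at both endpoints, which gives $W\ge\ln F$.

We have $W_F=\psi'/K$ and $W_F-W_K=((1+u)\psi'-1)/K$. On $[b,a]$ the latter has the sign of $cw(1+u)-1-w$. This equals $(1+u)(cu-1)>0$ on $[b,1]$. On $[1,a]$ it is concave and vanishes at $a$. The sign conditions follow there, and they are clear outside $[b,a]$.

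Take $\theta=1/w(\bar u)$, where $\bar u$ is the point of $[b,a]$ nearest to $u$. We check the last condition of (6) in three ranges.

- If $b\le u\le a$, then $D_\theta=K/w$. The expression equals $(\psi'(2+u+w)-1)/w=c$.
- If $u\le b$, then $D_\theta\ge K/b$. The expression is $(K+2D_\theta)/F\ge(2+b)/b^2=c$.
- If $u\ge a$, then $1+\theta=c(1+a)$, so $\theta^2\ge c$. Hence $K+D_\theta=c(1+a)K+\theta^2(F-aK)\ge c(F+K)$, as required.

For the second part put $w_\delta=\max(w,\delta)$ and $\theta=1/w_\delta$, and let

$$W=\int_0^{F/K}\frac{w_\delta\,du}{2+u+w_\delta}.$$

Then $D_\theta\ge K/w_\delta$, which gives (6) with $c=1$. Since $F/K\le5$, we have $W\le\ell_*+5\delta/2$. ∎

### 3.3 A trajectory that starts from rest and never slows down

The examples must pass from rest to a circling motion without triggering a restart. Given a finite measure $\nu$ with compact support in $(0,\infty)$, regard $\mathcal H=L^2(\nu;\mathbb C)$ as a real Hilbert space of functions of $\lambda$. Let $A$ be multiplication by $\lambda^2$, let $Q(x)=\frac12\langle Ax,x\rangle$, and let $z$ be the constant function $1$.

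**Lemma 2.** Let $0<\varepsilon<1/10$. There are an absolutely continuous $\nu$ with compact support in $(1,\infty)$ and a smooth increasing function $\zeta$ on $[0,\infty)$ with the following properties. Write $Z(t)=\cos(\lambda\zeta(t))$ and $\kappa=\frac12\|Z'\|^2$.

1. $\zeta(t)=t$ near $0$. As $t\to\infty$, $\zeta'\to1$ and all higher derivatives tend to $0$.
2. $Q(z)=2$ and $\|z\|^2\le\varepsilon$.
3. $\kappa$ is nondecreasing and eventually equal to $1$. If $t>0$ and $\kappa(t)\le0.9$, then $\kappa'(t)>0$.
4. $|\langle Z'',Z\rangle+4-2\kappa|\le\varepsilon$.
5. For all $t,t'\ge0$ and all $U=e^{i\lambda y}$ with $y\in\mathbb R$,

$$\kappa(t)-\kappa(t')+\langle Z''(t),Z(t')-Z(t)\rangle\ge\|Z(t')-Z(t)\|^2, \tag{7}$$
$$\kappa(t)+\langle Z''(t),U-Z(t)\rangle\ge\|U-Z(t)\|^2, \tag{8}$$
$$-\kappa(t)+\langle AU,U-Z(t)\rangle\ge\|U-Z(t)\|^2. \tag{9}$$

*Proof.* We first build the curve, and rescale the frequencies at the end. Let $e$ be the law of the absolute value of a standard Gaussian, conditioned to lie in $[\delta,1/\delta]$. Put $\nu=4\lambda^{-2}e$ and $Y(r)=\cos\lambda r$. Then $Q(z)=Q(U)=2$, and

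$$\kappa_0(r):=\tfrac12\|Y'(r)\|^2=1-\int\cos(2\lambda r)\,de=2-Q(Y(r)).$$

As $\delta\to0$, $\kappa_0$ converges to $1-e^{-2r^2}$ uniformly, together with two derivatives. Fix a large $r_0$. Then take $\delta$ so small that $\kappa_0(r_0)>0.9$, and that $\kappa_0<1$ and $\kappa_0'>0$ on $(0,r_0+1]$.

Let $\chi$ be a translate of a fixed smooth nonincreasing cutoff, equal to $1$ up to $r_0$ and to $0$ after $r_0+1$. Set $m=1+(1-\chi)(1-\kappa_0)/\kappa_0$, so that $m=1$ on $[0,r_0]$. Our choices can make

$$\sigma=\sup(|m-1|+|m'|+|m''|)$$

arbitrarily small. Solve $\zeta'=\sqrt{m(\zeta)}$ with $\zeta(0)=0$. At $r=\zeta(t)$,

$$\kappa=m\kappa_0=1-\chi(1-\kappa_0),\qquad Z''=-mAY+\tfrac12m'Y'.$$

This gives property 3. Property 1 follows from the Riemann–Lebesgue lemma.

The products $\langle Y^{(j)}(r),\partial_y^le^{i\lambda y}\rangle$ with $j\ge1$ and $j+l\le4$ are bounded by an absolute constant. For $j+l\ge2$ this follows from the Gaussian moments. In the remaining case we need a uniform bound on $\int\lambda^{-1}\sin(\lambda y)\,de$. The density of $e$ is bounded and decreasing on its support, so the second mean value theorem reduces this to the boundedness of the sine integral. In particular $\langle Z'',Z\rangle=-4+2\kappa+O(\sigma)$, which gives property 4.

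If $m\equiv1$, the left sides of (7)–(9) equal $Q$ of the vector appearing on the right. We now bound the error caused by $m$.

In (8) and (9) the error is $O(\sigma)$, and it vanishes for $r\le r_0$. For $r\ge r_0$, the quantity $Q(U-Y(r))\ge(\sqrt2-\sqrt{2-\kappa_0})^2$ is bounded below by an absolute positive constant.

In (7), with $r'=\zeta(t')$, the error is

$$((m-1)\kappa_0)(r)-((m-1)\kappa_0)(r')+\big\langle(1-m(r))AY(r)+\tfrac12m'(r)Y'(r),\,Y(r')-Y(r)\big\rangle.$$

It vanishes at $r'=r$, and so does its first derivative in $r'$. Both the error and its second derivative are $O(\sigma)$, so it is $O(\sigma)\min(1,|r-r'|^2)$. It is zero if $r,r'\le r_0$. Otherwise $r+r'\ge1$, and

$$Q(Y(r')-Y(r))=8\int\sin^2\frac{\lambda(r+r')}2\,\sin^2\frac{\lambda(r-r')}2\,de\ge c_1\min(1,|r-r'|^2)$$

for an absolute $c_1>0$. Indeed, for a small absolute $c_2>0$ and any $y$, the inequality $|\sin\lambda y|\ge c_2\min(1,|y|)$ holds on at least two thirds of $[1,2]$.

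So for small $\sigma$, each left side is at least half the corresponding value of $Q$. Finally, replace $e$ by its image under $\lambda\mapsto\Lambda\lambda$, again with $\nu=4\lambda^{-2}e$, and replace $\zeta(t)$ by $\zeta(\Lambda t)/\Lambda$. Up to the change of time, this preserves $\kappa$, $Q$, property 4 and the left sides of (7)–(9). It also gives $\|x\|^2\le2Q(x)/(\Lambda\delta)^2$. A large $\Lambda$ finishes the proof. ∎

## 4 Discrete Case Analysis

### 4.1 Normalization and the decrease in one step

Put $\eta=q/(1-q)$. Replace $g$ and $h$ by

$$\frac{s}{1-q}\Big(g-\frac\mu2\|\cdot\|^2\Big)\qquad\text{and}\qquad\frac{s}{1-q}\Big(h+\frac\mu2\|\cdot\|^2\Big).$$

This multiplies $f$ by a constant. The optimality condition for the proximal map shows that $T$ is the proximal gradient map of the new pair with step size $1$.

After translating, subtracting constants and moving a linear term between $g$ and $h$, we may assume the following in Sections 4.1–4.3:

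- $g$ is convex with $1$-Lipschitz gradient, and $h$ is $\eta$-strongly convex;
- both attain the minimum value $0$ at $x^*=0$.

The rescaling $f\mapsto\alpha^2f(\cdot/\alpha)$ preserves these assumptions. The map $T$ is nonexpansive, so $G$ is monotone and $2$-Lipschitz. The forward–backward envelope is

$$\Phi(y)=g(y)-\langle\nabla g(y),G(y)\rangle+\tfrac12\|G(y)\|^2+h(Ty).$$

**Lemma 3.** Let $x=Ty$, $x'=Ty'$, $G=G(y)$ and $G'=G(y')$. For every point $p$,

$$f(p)\ge\Phi(y)-\tfrac12\|G\|^2+\langle G,p-x\rangle+\tfrac\eta2\|p-x\|^2, \tag{10}$$
$$\Phi(y)\ge\Phi(y')-\tfrac12\|G'\|^2+\langle G',x-x'\rangle+\tfrac\eta2\|x-x'\|^2+\tfrac12\|G+\nabla g(y')-\nabla g(y)\|^2, \tag{11}$$
$$(1+\eta)f(x)\le\Phi(y)\le\frac{1+\eta}{2\eta}\|G\|^2. \tag{12}$$

*Proof.* Since $G-\nabla g(y)\in\partial h(x)$,

$$h(p)\ge h(x)+\langle G-\nabla g(y),p-x\rangle+\tfrac\eta2\|p-x\|^2.$$

Adding the tangent inequality for $g$ at $y$ gives (10). For (11), use the same inequality for $h$ at $x'$ with $p=x$, and add the standard inequality

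$$g(y)\ge g(y')+\langle\nabla g(y'),y-y'\rangle+\tfrac12\|\nabla g(y)-\nabla g(y')\|^2.$$

With $x$ in place of $y'$, the last inequality gives $\Phi(y)-f(x)\ge\frac12\|G-\nabla g(y)+\nabla g(x)\|^2$. This vector lies in $\partial f(x)$, so strong convexity makes the right side at least $\eta f(x)$. The upper bound in (12) follows from (10) with $p=0$ by completing the square. ∎

A *run* of length $n$ is a sequence with $v_0=0$ and, for $0\le k<n$,

$$y_k=x_k+v_k,\qquad x_{k+1}=Ty_k,\qquad v_{k+1}=x_{k+1}-x_k,\qquad\langle G(y_k),v_k\rangle\le0.$$

The accepted steps that follow the initialization or a restart form a run. A restart step is itself a run of length one. For a run, write

$$G_k=G(y_k)=v_k-v_{k+1},\qquad H_k=G_{k-1}+\nabla g(y_k)-\nabla g(y_{k-1}),\qquad H_0=0,$$
$$F_0=f(x_0),\qquad F_{k+1}=\Phi(y_k),\qquad K_k=\tfrac12\|v_k\|^2,\qquad E_k=F_k+K_k.$$

The definition of a run, together with (10) and (11), gives

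$$K_{k+1}-K_k=-\langle G_k,v_{k+1}\rangle-\tfrac12\|G_k\|^2\ge\tfrac12\|G_k\|^2, \tag{13}$$
$$f(x_k)\ge F_{k+1}+K_{k+1}-K_k+\eta K_{k+1}, \tag{14}$$
$$E_k-E_{k+1}\ge\eta K_{k+1}+\tfrac12\|H_k\|^2. \tag{15}$$

Thus $K_k$ is nondecreasing, while $E_k$ and $F_k$ are nonincreasing.

**Theorem 1.** Every step of Algorithm 1 satisfies $f(x_{i+1})-f^*\le(1-q)^2(f(x_i)-f^*)$.

*Proof.* Every step belongs to a run. By (12)–(14),

$$f(x_k)\ge F_{k+1}+\tfrac{1+\eta}2\|G_k\|^2\ge(1+\eta)F_{k+1}\ge(1+\eta)^2f(x_{k+1}).$$

Finally, $1+\eta=1/(1-q)$. ∎

### 4.2 Between two restarts

Put $R_k=\frac\eta2\|x_k\|^2$ and $S_k=\langle v_k,x_k\rangle$. Then $R_k\le f(x_k)\le F_k$, and so $|S_k|\le2\sqrt{K_kF_k/\eta}$. Expanding the inner products gives

$$\langle G_k,x_{k+1}\rangle+\tfrac12\|G_k\|^2=K_k+K_{k+1}+S_k-S_{k+1}. \tag{16}$$

Hence (10) with $p=0$ yields

$$F_{k+1}+R_{k+1}\le2K_{k+1}+S_k-S_{k+1}. \tag{17}$$

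**Lemma 4.** A run of length $n$ with $x_0\ne0$ satisfies

$$K_n\ge\min\Big(\frac14,\frac{\eta n^2}{16}\Big)F_n,\qquad \ln\frac{F_0}{F_n}\ge\min\Big(\frac15,\frac{\eta n^2}{20}\Big),\qquad n\le\Big\lceil\frac2{\sqrt\eta}\Big\rceil+\frac4\eta.$$

*Proof.* Summing (17) and using monotonicity gives $n(F_n-2K_n)\le2\sqrt{K_nF_n/\eta}$. If $F_n\ge4K_n$, the left side is at least $nF_n/2$. This proves the first claim. The second follows from $F_0\ge F_n+K_n$.

For the third, let $m=\lceil2/\sqrt\eta\rceil\le n$. The first claim at $m$ and (15) give $4K_m\ge F_m\ge(n-m)\eta K_m$. Here $K_m>0$, because $G(x_0)\neq0$. ∎

The next lemma transfers the energy functions of Section 3.2 to the iterates.

**Lemma 5.** Let $\eta\le1$ and let $W$ be an energy function of rate $c$. Suppose a run has $E_m=1$, and that $(F_k,K_k)$ lies in the rectangle of $W$ for $m\le k\le n$. Then

$$W(F_m,K_m)-W(F_n,K_n)\ge c\eta(n-m)-O(\sqrt\eta),$$

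where the constant depends only on $W$, $\theta$ and $c$.

*Proof.* For sequences indexed by $m<k<n$, write $\alpha_k\succeq\beta_k$ if

$$\sum_{k\in I}(\alpha_k-\beta_k)\ge-O(\eta^{-1/2})\quad\text{uniformly over intervals }I.$$

This relation is preserved under multiplication by a nonnegative sequence of bounded supremum and total variation. Indeed, by slicing along level sets, such a sequence is a nonnegative combination of indicators of intervals with bounded total weight.

The polygonal path through the points $(F_k,K_k)$ is monotone in each coordinate and has length at most $2$. Lipschitz functions therefore have bounded variation along it.

We have $S_k=O(\eta^{-1/2})$, and Lemma 4 gives $n=O(1/\eta)$. Use $R_k\le F_k$ on the interval where $F_k\le K_k$, and (17) on its complement. Since $\frac\eta2\|y_k\|^2=R_k+\eta S_k+\eta K_k$, we get

$$\min(F_k,2K_k-F_k)\succeq\tfrac\eta2\|y_k\|^2.$$

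By (16), $\langle G_k,y_k\rangle\ge2K_k+S_k-S_{k+1}$. Hence $\langle G_k,y_k\rangle\succeq2K_k$.

To treat $H_k$, put $\Gamma_k=\langle\nabla g(y_k),y_k\rangle-g(y_k)$. We have $\|\nabla g(y_k)\|\le\sqrt{2g(x_k)}+\|v_k\|=O(1)$, so $0\le\Gamma_k\le O(\eta^{-1/2})$. Convexity gives

$$\langle\nabla g(y_k)-\nabla g(y_{k-1}),y_k\rangle\ge\Gamma_k-\Gamma_{k-1}.$$

Also, (13) and (16) give

$$\langle G_{k-1},y_k\rangle=2K_{k-1}-\|G_{k-1}\|^2+S_{k-1}-S_k.$$

Since $\sum_{k\ge m}\|G_k\|^2\le2$, it follows that $\langle H_k,y_k\rangle\succeq2K_k$.

Let $\theta_k$ and $D_k$ be the values of $\theta$ and $D_\theta$ at $(F_k,K_k)$. Every vector $p$ satisfies

$$\frac{\|p\|^2}{2\eta}\ge\theta_k\langle p,y_k\rangle-\theta_k^2\,\frac\eta2\|y_k\|^2.$$

Apply this to $p=G_k$ and $p=H_k$. By (13) and (15),

$$\frac{K_{k+1}-K_k}\eta\succeq D_k,\qquad\frac{E_k-E_{k+1}}\eta\succeq K_k+D_k.$$

By the mean value theorem, the decrease of $W$ at step $k$ equals

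$$W_F\,(E_k-E_{k+1})+(W_F-W_K)(K_{k+1}-K_k),$$

with the derivatives evaluated on the $k$-th segment of the path. These coefficients are nonnegative and have bounded variation. They differ from their values at $(F_k,K_k)$ by amounts with bounded absolute sum. So (6) shows that the decrease, divided by $\eta$, is $\succeq c$. Now sum over $m<k<n$, and note that the decrease at step $m$ is nonnegative. ∎

**Theorem 2.** Let $\eta\le1$. Every run of length $n$ with $x_0\ne x^*$ satisfies

$$f(x_n)-f^*\le e^{-c_*\eta n+O(\sqrt\eta)}(f(x_0)-f^*),$$

with an absolute implied constant. Moreover, $n\le(\ell_*+o(1))/q$ as $q\to0$, uniformly over problems and dimensions.

*Proof.* Scale so that $F_0=1$. Lemma 4 gives $\eta n\le7$, so the first claim is immediate if $F_n\le e^{-42}$. Otherwise apply Lemma 5 with $m=0$ to the first function of Lemma 1, with $\delta=e^{-42}$.

For the second claim, suppose $n>m=\lceil2/\sqrt\eta\rceil$ and scale so that $E_m=1$. Lemma 4 gives $K_m\ge1/5$. Applying Lemma 5 to the second function of Lemma 1 gives $\eta(n-m)\le\ell_*+3\delta+O_\delta(\sqrt\eta)$ for every $\delta\in(0,1)$. ∎

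### 4.3 Frequent restarts and the convergence rate

The error in Theorem 2 is too large to be paid at every restart, so short runs need a different argument.

A *cycle* consists of the $n\ge0$ accepted steps since the previous restart or the initialization, followed by a restart step. It is *long* if $n\ge1/(100\eta)$. The *gain* of a stretch of steps is the decrease of $\ln f$ over it.

**Lemma 6.** There are absolute constants $M_*$ and $\eta_*>0$ such that the following holds for $\eta\le\eta_*$. Take consecutive cycles, none of them long, with at least $M_*$ steps in total and with $f>0$ throughout. Then some initial segment of whole cycles has gain greater than $6\eta M$, where $M$ is its number of steps.

*Proof.* Suppose not. Discard cycles from the end as long as at least $M_*$ steps remain. For small $\eta$ the total gain is then less than $1/5$.

Call the first point $x_0$, and scale so that $f(x_0)=1/\eta$. By Lemma 4, every initial segment with $M$ steps satisfies

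$$\sum_{\text{cycles}}n^2\le120M,\qquad f(x_0)-f(x_M)\le6M.$$

In particular, the first cycle has at most $121$ steps. By Cauchy–Schwarz, the segment has at least $M/242$ cycles. Also, for every large $t$ with $t^2\le M_*$, some initial segment has $t^2\le M\le2t^2$. All implied constants below are absolute.

*Step 1: energy balance.* Split a segment into nonempty runs, counting each restart step as a run. For each run, let $n$ denote its length and $v$ its final velocity. Let $\hat y_i$ be the point to which step $i$ applies $T$. Put $G_i=G(\hat y_i)$ and $H_i=G_{i-1}+\nabla g(\hat y_i)-\nabla g(\hat y_{i-1})$.

Inequality (11) also applies across the boundaries between runs. Hence $\Phi(\hat y_i)$ is nonincreasing, and

$$f(x_0)-f(x_M)\ge\frac12\sum_{\text{runs}}\|v\|^2+\frac12\sum_{i=1}^{M-1}\|H_i\|^2. \tag{18}$$

The path has length at most $\sum n\|v\|\le\frac12\sum(n^2+\|v\|^2)=O(M)$. So all iterates and all tested points lie within $O(M)$ of $x_0$.

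*Step 2: an approximate smallest gradient.* Consider the closed convex sets

$$\partial_t=\{\gamma:\ f(x)\ge f(x_0)+\langle\gamma,x-x_0\rangle-t\ \text{ for all }x\},$$

which increase with $t$. By (10), $G(y)\in\partial_t$ for

$$t=f(x_0)-\Phi(y)+\tfrac12\|G(y)\|^2-\langle G(y),x_0-Ty\rangle.$$

The first cycle decreases $f$ by at most $726$. Hence $G_0\in\partial_{726}$, and (14) gives $\|G_0\|\le40$.

If $\|y-x_0\|=O(M)$, then $G(y)$ and $Ty-x_0$ are $O(M)$. Moreover $\Phi(y)\ge f(Ty)\ge f(x_0)-O(M)$, because $G_0\in\partial_{726}$. Therefore $G(y)\in\partial_{O(M^2)}$.

Let $\gamma_t$ be the element of least norm in $\partial_t$. Testing at $x=0$ and using $\|x_0\|\le\sqrt2/\eta$ gives

$$\tfrac12\le\|\gamma_t\|\le40\qquad\text{for }726\le t\le1/(4\eta).$$

Fix a small $\varepsilon$, then a large $t_0$, and put $t_{r+1}=t_r^5$. Choose $M_*$ and $\eta_*$ so that $t_r^2\le M_*$ and $t_r^5\le1/(4\eta_*)$ for all $r\le1600/\varepsilon^2$. By the pigeonhole principle, one of these values $t=t_r$ satisfies $\|\gamma_t\|^2-\|\gamma_{t^5}\|^2\le\varepsilon^2$.

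Put $\gamma=\gamma_{t^5}$, and take an initial segment with $t^2\le M\le2t^2$. Every $p\in\partial_{t^5}$ satisfies $\langle p-\gamma,\gamma\rangle\ge0$. Hence $\|\gamma_t-\gamma\|\le\varepsilon$, and

$$\langle G(y),\gamma\rangle\ge\|\gamma\|^2 \tag{19}$$

at all iterates and tested points $y$ of the segment. Since $\gamma_t\in\partial_t$,

$$\Delta:=f(x_0)-f(x_M)+\langle\gamma,x_M-x_0\rangle\le\sqrt M+O(\varepsilon M). \tag{20}$$

*Step 3: a lower bound for $\Delta$.* Index the steps of one run by $0\le k<n$. Its final velocity is $v=-\sum G_k$ and its displacement is $d=-\sum(n-k)G_k$. By (19),

$$\langle\gamma,d\rangle\ge-\tfrac{n(n+1)}2\|\gamma\|^2+n\langle v+n\gamma,\gamma\rangle.$$

Therefore

$$\tfrac12\|v\|^2+\langle\gamma,d\rangle\ge\tfrac12\|v+n\gamma\|^2-\tfrac n2\|\gamma\|^2.$$

Over the whole segment, $\sum_{i=1}^{M-1}H_i=\sum_{i=0}^{M-1}G_i-\xi$, where $\xi=G_{M-1}+\nabla g(x_0)-\nabla g(\hat y_{M-1})$. Inequality (11) with $y=\hat y_{M-1}$ and $y'=x_0$ gives

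$$\|\xi\|^2\le\|G_0\|^2+2\|G_0\|\|x_M-x_1\|=O(M).$$

Using $\frac12\|H_i\|^2\ge\langle H_i,\gamma\rangle-\frac12\|\gamma\|^2$ and (19), we get $\frac12\sum\|H_i\|^2\ge\frac M2\|\gamma\|^2-O(\sqrt M)$. Combined with (18), this gives

$$\Delta\ge\frac12\sum_{\text{runs}}\|v+n\gamma\|^2-O(\sqrt M). \tag{21}$$

*Step 4: each restart contributes to (21).* Call a run *straight* if $\|v+n\gamma\|\le\|\gamma\|/6$. Suppose that a restart step from $x$ and the run just before it are both straight. Let that preceding run have length $n$ and final velocity $v$.

The restart was triggered by $\langle G(y),v\rangle>0$, where $y=x+v$ or $y=x$. But $\|G(y)\|\le\|G(x)\|+2\|v\|\le4n\|\gamma\|$, so (19) gives

$$\langle G(y),v\rangle=\langle G(y),v+n\gamma\rangle-n\langle G(y),\gamma\rangle\le\big(\tfrac23-1\big)n\|\gamma\|^2<0.$$

This is impossible. Each run belongs to at most two such pairs, so at least $(M/242-1)/2$ runs are not straight. Now (21) gives $\Delta\ge c_1M-O(\sqrt M)$ for an absolute $c_1>0$. For small $\varepsilon$ and large $t_0$, this contradicts (20). ∎

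**Theorem 3.** There is an absolute constant $C$ such that Algorithm 1 satisfies (1) for every problem and step size described in Section 1, every $x_0\in\operatorname{dom}h$, and every $N\ge0$.

*Proof.* If $\eta>\min(\eta_*,1)$, a large $C$ makes (1) a consequence of Theorem 1. So let $\eta\le\min(\eta_*,1)$, and assume $f(x_N)>0$.

Group the cycles from left to right. Close a group as soon as its gain exceeds $6\eta$ times its length, or as soon as it ends with a long cycle. By Lemma 6, a group that is still open has fewer than $M_*$ steps.

A group of $M$ steps closed for the first reason has gain at least $c_*\eta M$. A group closed for the second reason has gain at least $c_*\eta M-O(\sqrt\eta)$, by Theorem 2 applied to its long run. There are at most $100\eta N$ groups of this second kind.

The remainder consists of fewer than $M_*$ steps followed by at most one run, so it obeys the same estimate as a group of the second kind. The total gain is therefore at least $c_*\eta N-O(\sqrt\eta)(1+\eta N)$. Since $q\le\eta\le2q$, this proves (1). ∎

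### 4.4 Matching examples

**Theorem 4.** For every $\varepsilon>0$ there is $q_0>0$ such that the following holds whenever $0<\mu\le L$, $0<s\le1/L$ and $q\le q_0$.

1. There are a problem and a starting point $x_0\ne x^*$ such that, for all $N$,
$$f(x_N)-f^*\ge\tfrac14e^{-(c_*+\varepsilon)qN}(f(x_0)-f^*).$$
2. There are a problem and a starting point with infinitely many cycles, each having at least $(\ell_*-\varepsilon)/q$ accepted steps.

Both problems have dimension $O_\varepsilon(1/q)$. If $s=1/L$, one may take $h=0$.

*Proof.* We construct a $1$-strongly convex function $\phi$ with minimum $\phi(0)=0$. We then take $g=\frac\mu2\|\cdot\|^2$ and $h=\mu\phi-g$, so that $T=\operatorname{prox}_{\eta\phi}$. The plan is to prescribe one cycle that follows (2), repeat it at smaller scales, and interpolate.

Fix $0<b<1<a<2$, and define $\varpi>1$ by $2\varpi^2=(1+a)/b$. Small parameters are chosen in the order $\varepsilon_0,\varepsilon_1,\varepsilon_2,\eta$. The symbol $\approx$ means that, for fixed $\varepsilon_0$, the later choices can make the difference arbitrarily small. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\eta\to0$ with everything else fixed.

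*Step 1: the slowly varying parameters.* Let $\nu_0$ be the multiple of Lebesgue measure on $[1+\varepsilon_0,1+2\varepsilon_0]$ with $\int\lambda^2d\nu_0=2$. Choose a smooth function $\omega>0$ of $u\in[b,a]$ with $1/w\le\omega^2\le1/w+\varepsilon_0$. Solve

$$D=\tfrac12K\omega^2\!\int\lambda^4d\nu_0,\qquad K'=(1+\varepsilon_0)D,\qquad F'=-K'-D-K,$$

starting from $(F,K)=(a,1)$ and stopping when $F/K=b$. Call this solution the *main arc*, and let $F_e$ be its final value of $F$. As $\varepsilon_0\to0$ the system tends to (2). So the duration tends to $\ell(a,b)$, and $\ln\frac{1+a}{F_e}$ tends to $J(a,b)$.

Take $\nu$, $Z$ and $\kappa$ from Lemma 2 with parameter $\varepsilon_1$. Add an interval of length $\varepsilon_2$ at each end of the main arc, and denote the whole time interval by $[0,\tau_1]$. Choose smooth weights with $\alpha_1^2+\alpha_2^2+\alpha_3^2=1$ such that:

- $\alpha_1=1$ near $0$, and $\alpha_1=0$ outside the first half of the first added interval;
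- $\alpha_3=1$ near $\tau_1$, and $\alpha_3=0$ outside the last half of the last added interval.

Regard $\omega$ as a function of $\tau$ and extend it smoothly, with $\omega\ge1$. Require $\omega=1/\varepsilon_1$ wherever $\alpha_1$ or $\alpha_3$ is nonzero. On each added interval, keep $\omega$ at least its value at the adjacent end of the main arc minus $\varepsilon_1$.

Write $\nu^{[c]}$ for the image of $\nu$ under $\lambda\mapsto c\lambda$. Once $K$ is extended, set

$$\nu_\tau=K\Big(\frac{\alpha_1^2}2\nu+\frac{\alpha_2^2}{\omega^2}\nu_0^{[\omega]}+\frac{\alpha_3^2}{2\varpi^2}\nu^{[\varpi]}\Big),\qquad R=\frac12\int d\nu_\tau,\qquad D=\frac12\int\lambda^4d\nu_\tau.$$

The measure $\nu_\tau$ is absolutely continuous, is supported in $(1,\infty)$, and satisfies $\frac12\int\lambda^2d\nu_\tau=K$.

The ratio $D/K$ does not depend on $K$ and is bounded independently of $\varepsilon_2$. We can therefore extend $K$ smoothly, with $K'/K$ bounded independently of $\varepsilon_2$, and multiply it by a constant $\approx1$, so that

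$$K(0)=1,\qquad K'>D\ \text{ on }[0,\tau_1],\qquad K'(0)>\sup_t\|Z''(t)\|^2. \tag{22}$$

Redefine $F(\tau)=1+a-K(\tau)-\int_0^\tau(D+K)$. On the main arc, $F$ and $K$ are $\approx$ their original values. On each added interval their variation is $\approx0$.

On the original arc, $R<K/\omega^2\le\min(F,2K-F)$. Also $R\approx0$ wherever $\alpha_1$ or $\alpha_3$ is nonzero. Hence there is $m_0>0$, depending only on $a,b,\varepsilon_0$, such that

$$R+m_0\le\min(F,2K-F)\quad\text{on }[0,\tau_1]. \tag{23}$$

*Step 2: the points of one cycle.* Let $t_k=k\sqrt\eta$, $n=\lfloor\tau_1/\eta\rfloor$ and $\mathcal N=L^2(\nu_0;\mathbb C)$. In $\mathcal H\oplus\mathcal N\oplus\mathcal H$ define

$$X(t)=\sqrt K\Big(\alpha_1Z(t),\ \ \frac{\alpha_2}{\omega}e^{i\lambda\int_0^t\omega(\sqrt\eta r)\,dr},\ \ \frac{\alpha_3}{\sqrt2\,\varpi}e^{i\lambda\varpi(t-t_n)}\Big),$$

where the coefficients are evaluated at $\tau=\sqrt\eta\,t$. The curve goes from $(z,0,0)$ to $(0,0,\rho z)$, where

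$$\rho^2=\frac{K(n\eta)}{2\varpi^2}\approx\frac{F_e}{1+a}<1.$$

Each derivative of $X$ is bounded uniformly in $\eta$. The definition and the Riemann–Lebesgue lemma give three limits as $\eta\to0$.

- **(A)** On bounded time intervals, $X\to(Z,0,0)$ with all derivatives.
- **(B)** If $t\to\infty$ and $\sqrt\eta\,t\to\tau$, then $\langle X(t+r),X(t+r')\rangle\to\int\cos\lambda(r-r')\,d\nu_\tau$ with all derivatives, for bounded $r,r'$.
- **(C)** If $|t-t'|\to\infty$, the inner products of $X$ or its derivatives at $t$ with those at $t'$ tend to $0$.

Fix a small $\bar t>0$ such that $\zeta(t)=t$ and $\|AZ(t)-Az\|\le\|Az\|/4$ on $[0,4\bar t]$. In the first copy of $\mathcal H$, define

$$\hat x_{-1}=\hat x_0=(I+\eta A)^{-1}z,\qquad \hat x_{k+1}=(I+\eta A)^{-1}(2\hat x_k-\hat x_{k-1}).$$

This is the implicit Euler scheme for $Z''=-AZ$, and $A$ is bounded. Its positions and velocities therefore converge uniformly to $Z$ and $Z'$ on $[0,4\bar t]$. By the recursion, its second and third difference quotients converge as well.

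Put $x_k=\hat x_k$ for $t_k\le\bar t$, and call this the *exact part*. Put $x_k=X(t_k)$ for $t_k\ge2\bar t$. In between, blend the two with a fixed smooth cutoff in $t_k$. The difference quotients of $x_k$ up to order three then agree with the derivatives of $X$ up to a uniform $o(1)$.

Prescribe the subgradients

$$p_0=Ax_0=\frac{z-x_0}\eta,\qquad p_k=-\frac{x_k-2x_{k-1}+x_{k-2}}\eta\quad(1\le k\le n).$$

On the exact part $p_k=Ax_k$, and there we prescribe the values $\phi_k=Q(x_k)+C_0$. After the exact part, define the values by

$$\phi_k-\phi_{k+1}=-\langle p_{k+1},x_{k+1}-x_k\rangle+\tfrac12\|x_{k+1}-x_k\|^2. \tag{24}$$

Let $V_k=(x_k-x_{k-1})/\sqrt\eta$. Equation (24) says that $\phi_k+\frac12\|V_k\|^2$ decreases by $\frac\eta2(\|p_{k+1}\|^2+\|V_{k+1}\|^2)$. Summing, and using (A) and (B), we get uniformly in $k$

$$\phi_k=2+C_0-\tfrac12\|X'(t_k)\|^2-\int_0^{k\eta}(D+K)+o(1). \tag{25}$$

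Choose $C_0$ to solve the linear equation $\phi_n=\rho^2(2+C_0)$. By (25), $C_0$ converges as $\eta\to0$, and $2+C_0\approx1+a$.

The uniform claims below are proved by contradiction. We take offending indices along a sequence $\eta\to0$, and pass to a subsequence on which the relevant times and time differences converge in $[0,\infty]$.

*Step 3: the steps are accepted.* We claim that

$$\langle p_1,p_0\rangle>0,\qquad \langle p_{k+1},x_k-x_{k-1}\rangle<0\quad(1\le k<n). \tag{26}$$

For $t_k\le3\bar t$, the vectors $p_0,\dots,p_{k+1}$ lie within $\|Az\|/3$ of $Az$, so their inner products are positive. Since $x_k-x_{k-1}=-\eta(p_1+\dots+p_k)$, the claim holds in this range.

For $t_k\ge3\bar t$, Taylor's formula gives

$$-\eta^{-1}\langle p_{k+1},x_k-x_{k-1}\rangle=\eta^{-1/2}\langle X'',X'\rangle-\tfrac12\|X''\|^2+o(1).$$

Moreover,

$$\tfrac12\|X'\|^2=K+K\alpha_1^2(\kappa-1)+\tfrac12\sqrt\eta\,(K\alpha_1^2)'\langle Z,Z'\rangle+O(\eta),$$

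and the derivative of the remainder is also $O(\eta)$. So we must show that the following quantity is positive:

$$\eta^{-1/2}K\alpha_1^2\kappa'+K'+(K\alpha_1^2)'\big(2\kappa-1+\tfrac12\langle Z'',Z\rangle\big)-\tfrac12\|X''\|^2+o(1).$$

Its first term is nonnegative, and the others are bounded.

- If $t_k\to t<\infty$ with $\kappa(t)\le0.9$, the first term tends to infinity.
- If $t_k\to t<\infty$ with $\kappa(t)>0.9$, the others have limit at least $\frac12K'(0)-\frac12\|Z''(t)\|^2>0$. This uses property 4 of Lemma 2 and (22).
- If $t_k\to\infty$, then $\kappa=1$ and $\langle Z'',Z\rangle\to-2$. The others tend to $K'-D>0$.

This proves (26). In particular, the values defined by (24) decrease.

*Step 4: interpolation within a cycle.* Add a point $*$ with $x_*=p_*=0$ and $\phi_*=0$. Put

$$B(j,i)=\phi_j-\phi_i-\langle p_i,x_j-x_i\rangle-\tfrac12\|x_j-x_i\|^2.$$

We show that $B\ge0$ for all pairs. With $\tilde p_i=p_i-x_i$, we have the identity

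$$B(j,i)=B(j,*)+B(*,i)-\langle\tilde p_i,x_j\rangle. \tag{27}$$

First consider pairs involving $*$. If $t_k\to\infty$, then (B) and (25) give $B(k,*)\approx F-R$ and $B(*,k)\approx2K-F-R$. If $t_k$ stays bounded, Lemma 2 gives lower bounds $\approx a$ and $\approx2-a$, respectively. By (23), there is $m_1>0$ such that, for small $\eta$,

$$B(k,*)\ge m_1,\qquad B(*,k)\ge m_1\qquad(0\le k\le n). \tag{28}$$

Now take two points of the cycle. If $|t_i-t_j|\to\infty$, then (C), (27) and (28) give $B(j,i)>0$.

Suppose that $|t_i-t_j|\to r\in(0,\infty)$. For bounded times, the limit of $B(j,i)$ is positive by (7), because $Z$ is injective. For unbounded times, the limit is $\int(\lambda^2-1)(1-\cos\lambda r)\,d\nu_\tau>0$.

Suppose that $|t_i-t_j|\to0$. If both times tend to $0$, both points are in the exact part, and $A\succeq I$ gives $B\ge0$. Otherwise, uniformly for $l,l'$ between $i$ and $j$,

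$$\eta^{-1}\langle\tilde p_l-\tilde p_{l-1},x_{l'}-x_{l'-1}\rangle=-\langle X''',X'\rangle-\|X'\|^2+o(1). \tag{29}$$

The right side has a positive limit. For bounded times, expanding (7) at $t'=t$ gives $-\langle Z''',Z'\rangle\ge2\|Z'\|^2>0$. For unbounded times, the limit is $\int\lambda^2(\lambda^2-1)\,d\nu_\tau$.

It follows that neighboring points satisfy both interpolation inequalities. On the exact part this is already known. Elsewhere $B(l-1,l)=0$ by (24), and $B(l-1,l)+B(l,l-1)>0$ by (29). For general pairs we use

$$B(j,i)=\sum_{l=i+1}^j\big[B(l,l-1)+\langle\tilde p_{l-1}-\tilde p_i,x_l-x_{l-1}\rangle\big]\qquad(j>i),$$
$$B(j,i)=\sum_{l=j+1}^i\big[B(l-1,l)+\langle\tilde p_i-\tilde p_l,x_l-x_{l-1}\rangle\big]\qquad(j<i).$$

All terms are nonnegative by (29).

*Step 5: interpolation between cycles.* Take mutually orthogonal copies $\mathcal H_j$ and $\mathcal N_j$, indexed modulo a large integer $P$. Place cycle $j\ge0$ in $\mathcal H_j\oplus\mathcal N_j\oplus\mathcal H_{j+1}$. Multiply its points and subgradients by $\rho^j$, and its values by $\rho^{2j}$.

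Two cycles $j,j'$ that are not consecutive are either orthogonal or satisfy $|j-j'|\ge P-1$. In the second case, the inner product in (27) is $O(\rho^{j+j'})$. This is smaller than $m_1(\rho^{2j}+\rho^{2j'})$ if $P$ is large, independently of $\eta$. So (27) and (28) settle both cases.

It remains to treat a point $i$ of one cycle and a point $j$ of the next. Rescale so that the later cycle has scale one. The earlier cycle then ends at the point $z$ of the shared space, with value $2+C_0$. Let $r$ be the time from $i$ to the end of its cycle, and let $t$ be the time of $j$ in its own cycle. There are four cases.

(a) *Exactly one of $r,t$ tends to infinity.* The cross inner products tend to zero by the Riemann–Lebesgue lemma, and (27) and (28) apply.

(b) *Both tend to infinity.* The same argument applies unless $\alpha_3\ne0$ at $i$ and $\alpha_1\ne0$ at $j$ in the limit. In that case both points have norm $\approx0$, and

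$$B(i,*)\approx1+a,\quad B(*,i)\approx4\varpi^2-1-a,\quad B(j,*)\approx a,\quad B(*,j)\approx2-a.$$

Let $U$ and $Y$ be the components of $x_i$ and $x_j$ in the shared space. Then $Q(U)\le2$, and $Q(Y)$ is at most a number $\approx1$. So $|\langle AU,Y\rangle|$ is at most a number $\approx2\sqrt2$.

The shared components of $p_i$ and $p_j$ are $\varpi^2AU+o(1)$ and $AY+o(1)$. Up to errors $\approx0$, identity (27) gives

$$B(i,j)\ge3-2\sqrt2,\qquad B(j,i)\ge(4-2\sqrt2)\varpi^2-1\ge3-2\sqrt2.$$

Both are therefore positive.

(c) *Both converge, and not both to zero.* Put $U=e^{-i\lambda\varpi r}$, which differs from $Z(t)$. The limiting points, subgradients and values are

$$(U,\ \varpi^2AU,\ 2+C_0)\qquad\text{and}\qquad(Z(t),\ -Z''(t),\ 2+C_0-\kappa(t)).$$

By (8), $B(i,j)$ has a positive limit. By (9) and $\varpi>1$, so does $B(j,i)$.

(d) *Both tend to zero.* Now $j$ lies in the exact part, and $x_i$ lies in the shared space. Since $K$ increases and the values decrease, $Q(x_i)\le2$ and $\phi_i\ge2+C_0\ge Q(x_i)+C_0$. Strong convexity of $Q$ gives $B(i,j)\ge0$.

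Let $e$ denote the last point of the earlier cycle, so that $x_e=z$. Strong convexity of $Q$ at $z$ gives

$$B(j,i)\ge B(e,i)+\langle Az-z-\tilde p_i,\ x_j-z\rangle.$$

The first term is nonnegative by Step 4. In the second, $Az-z-\tilde p_i\to(1-\varpi^2)Az$. The vector $z-x_j$ is a positive combination of $p_0,\dots,p_j$, so its direction tends to that of $Az$. The second term is therefore positive for small $\eta$.

*Step 6: the function and its iterates.* All the data lie in a space of dimension at most $P(n+1)$. On this space define

$$\phi(x)=\sup_i\Big\{\phi_i+\langle p_i,x-x_i\rangle+\tfrac12\|x-x_i\|^2\Big\},$$

where $i$ ranges over $*$ and the points of all cycles. The data are bounded, so $\phi$ is finite and $1$-strongly convex. Since $B\ge0$, we have $\phi(x_i)=\phi_i$ and $p_i\in\partial\phi(x_i)$. In particular, $\min\phi=\phi(0)=0$.

By the definition of $p_{k+1}$, we have $T(2x_k-x_{k-1})=x_{k+1}$ for $0\le k<n$. By the definition of $p_0$, the point $Tx_n$ is the first point of the next cycle. By (26), the $n$ steps of each cycle are accepted, including the first step after a restart.

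At the end of a cycle, $x_n=\rho z$ and $x_{n-1}=\rho'e^{-i\lambda\varpi\sqrt\eta}$ with $0<\rho'<\rho$. Monotonicity of $G$ gives

$$\langle G(y_n),x_n-x_{n-1}\rangle\ge\langle G(x_n),x_n-x_{n-1}\rangle=\rho\int\frac{\eta\lambda^2}{1+\eta\lambda^2}\big(\rho-\rho'\cos(\lambda\varpi\sqrt\eta)\big)\,d\nu>0.$$

So the algorithm restarts exactly there. Every cycle has $n+1$ steps and multiplies the objective gap by $\rho^2$. By Theorem 1, for all $N$,

$$f(x_N)-f^*\ge\rho^2\,\rho^{2N/(n+1)}(f(x_0)-f^*).$$

Our parameters make $nq$ arbitrarily close to $\ell(a,b)$, and $\ln\rho^{-2}$ arbitrarily close to $J(a,b)$. For part 1, take $a,b$ from (5) with $c=c_*$. Then $J=c_*\ell$ and $e^{-J}>0.31$. For part 2, take $(a,b)$ close to $(2,0)$.

Finally, let $s=1/L$. The Moreau envelope $\mathcal M(x)=\min_y\{\eta\phi(y)+\frac12\|y-x\|^2\}$ is $q$-strongly convex, and its gradient $I-T$ is $1$-Lipschitz. The problem $g=L\mathcal M$, $h=0$ therefore has the same iterates. At the start of cycle $j$, the value of $\mathcal M$ is $\rho^{2j}(\eta\phi_1+\frac12\|x_1-x_0\|^2)$. So the same bounds hold for this smooth problem. ∎

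Theorems 3 and 4 combine as follows.

**Corollary 1.** As $\mu s\to0$ with $s\le1/L$,

$$\sup\ \limsup_{N\to\infty}\Big(\frac{f(x_N)-f^*}{f(x_0)-f^*}\Big)^{1/N}=1-(c_*+o(1))\,\mu s,$$

where the supremum is over all dimensions, all problems of Section 1, and all $x_0\in\operatorname{dom}h$ other than $x^*$.

## 5 Conclusion

On strongly convex composite problems, the worst-case factor of the algorithm of [1] is $1-(c_*+o(1))\mu s$ with $c_*\approx5.785$. Its longest interval between restarts, away from the minimizer, has $(\ell_*+o(1))/(\mu s)$ steps. For small $\mu s$, the exponent is about $2.89$ times that of the proximal gradient method. No analysis on this class can give the accelerated order $\sqrt{\mu s}$.

The results have two limitations. The constant $C$ in (1) is very large, so for moderate condition numbers the useful bound here is Theorem 1. Also, the dimension of the examples may grow like $1/(\mu s)$, so they do not determine the worst case in a fixed dimension.
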